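# Sharp logarithmic error bounds on the Aubry set for the Markov chain approximation of the weak KAM equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averboukh approximated the weak KAM equation on the $d$-dimensional torus by means of a controlled continuous time Markov chain on a lattice of step $1/N$. He obtained the rate $N^{-1/2}$ for the effective Hamiltonian, and convergence of the solutions along subsequences with no rate. We determine how slow the latter convergence can be for $C^2$ Tonelli Lagrangians. The error is the uniform distance, measured on the Aubry set, to the nearest exact solution. For $d=2$, a positive nonincreasing sequence $\varepsilon_N$ is eventually a lower bound of the error for some Lagrangian if and only if $\sum\varepsilon_NN^{-1}\ln N<\infty$. The same criterion holds for $d=3$ among Lagrangians whose Aubry set has no equilibria. For $d\ge3$ in general, and for $d\ge4$ without equilibria, the convergence can be arbitrarily slow. In these examples the exact and lattice solutions are unique up to constants. Finally, on the two-dimensional torus, every scheme that evaluates the Lagrangian only over the lattice has a worst-case error of order at least $(\ln N)^{-2}$.

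**MSC Classification (2020):** 49L25, 37J51, 65N15, 60J28, 58K05.

## 1 Introduction

**Overview of the main results.** We study the approximation of the weak KAM equation
$$H(x,-\nabla u)=\bar H,\qquad x\in\mathbb T^d,\tag{1}$$
proposed by Averboukh [1]. There, a motion with velocity $v$ is replaced by a Markov chain on the lattice $\Lambda_N$ of step $h=1/N$, which jumps from $x$ to $x+h\operatorname{sgn}(v_i)e_i$ at the rate $N|v_i|$. This leads to a finite system of equations for a function $\varphi_N$ and a number $\overline{\mathcal H}_N$.

Theorem 7.1 of [1] gives $|\overline{\mathcal H}_N-\bar H|\le CN^{-1/2}$. For the functions, Theorem 7.6 of [1] says only that their accumulation points solve (1). We ask what rate can be added to this theorem when the Lagrangian is a Tonelli one of class $C^2$.

On the whole torus there is no rate, for a simple reason: the lattice can mistake a very low local minimum of a potential for the global one (Proposition 6.3). However, a solution of (1) is determined by its values on the Aubry set. So we let $\mathcal E_N$ be the uniform distance on the Aubry set from $\varphi_N$ to the nearest solution of (1). The table describes its behavior.

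| All Lagrangians | No equilibria in the Aubry set | Error |
|---|---|---|
| $d=1$ | $d=2$ | $\mathcal E_N\le CN^{-1/8}$ |
| $d=2$ | $d=3$ | logarithmic, see (2) |
| $d\ge3$ | $d\ge4$ | can decay arbitrarily slowly |

Our principal result is the middle row. For each of its two classes, a positive nonincreasing sequence $\{\varepsilon_N\}$ satisfies $\mathcal E_N\ge\varepsilon_N$ for some Lagrangian of the class and all large $N$ **if and only if**
$$\sum_{N\ge2}\varepsilon_N\frac{\ln N}{N}<\infty\tag{2}$$
(Theorems 4.1 and 6.1). Thus the error is always $o((\ln N)^{-2})$. It can exceed $(\ln N)^{-2}(\ln\ln N)^{-a}$ for all large $N$ when $a>1$, but not when $a=1$.

In the examples for the last two rows, the exact and lattice solutions are unique up to constants, and $\overline{\mathcal H}_N=\bar H$ for every $N$. So the slow convergence comes neither from a selection among several solutions nor from an error in the effective Hamiltonian.

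A different scheme on the same lattice does not help. For $d=2$, every method that uses only the restriction of the Lagrangian to $\Lambda_N\times\mathbb R^2$ has an error of at least $c(\ln N)^{-2}$ on some member of a fixed bounded family of Lagrangians (Theorem 7.1). The Markov chain approximation attains this order on that family.

We do not claim that the exponent $1/8$ is optimal, or that the last two rows remain sharp for Lagrangians smoother than $C^2$.

**Literature overview.** Rates for the effective Hamiltonian, or convergence of solutions along subsequences, are known for several other discretizations. See Bouillard, Faou and Zavidovique [3], Soga [15], and the recent paper of Camilli and Mendico [4]. The rates for solutions in this literature rely on dynamical assumptions. Soga [14] treats Diophantine KAM tori for the Lax–Friedrichs scheme. For the related vanishing discount problem, Ni [13] obtains sharp rates when the Aubry set is hyperbolic. In dimension two we assume nothing about the Aubry set.

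The closest methods come from the study of the quotient Aubry set. Mather [10] proved that it is totally disconnected in low dimensions. Fathi, Figalli and Rifford [6] proved that its one-dimensional Hausdorff measure vanishes for $d=2$, and that the same is true of its nonstationary part for $d=3$. They combine Mather's quadratic estimate [9], transversal sections, and a Sard type lemma of Ferry [8] (see also Bates [2]). Our upper bound follows this plan, with two additions.

First, we need a quantitative Sard lemma at a borderline regularity where Yomdin's estimates [18] give no decay. We derive it from the Sobolev inequality applied to truncations, a device due to Maz'ya [12]. Second, we must work with nearly calibrated curves, which need not lie close to the Aubry set.

The lower bounds use a Peano type version of Whitney's arc [17]. Mather [11] was the one who brought Whitney's construction to the study of Aubry sets. In our examples, unlike his, the quotient Aubry set is a single point.

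**Organization of the paper.** Section 2 fixes the notation and lists the known results that we use. The Sard type estimate is proved in Section 3, and the upper bounds in Section 4. Section 5 describes the polygonal line on which the examples are built. Section 6 contains the lower bounds for the Markov chain approximation. Section 7 treats arbitrary lattice schemes.

## 2 Preliminaries

### 2.1 General notation and assumptions

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $h=1/N$ and $\Lambda_N=(h\mathbb Z^d)/\mathbb Z^d$. We write $|E|$ for the Lebesgue measure of a set $E$ and $E^{(r)}$ for its closed $r$-neighborhood. The uniform norm is $\|\cdot\|$, and $a^\pm=\max\{\pm a,0\}$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 3 and 5–7 they depend only on $d$.

Every Lagrangian $L:\mathbb T^d\times\mathbb R^d\to\mathbb R$ below is *Tonelli*, that is:

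- (L1) $L$ is of class $C^2$;
- (L2) $L_{vv}$ is positive definite;
- (L3) $L(x,v)/|v|\to+\infty$ as $|v|\to\infty$, uniformly in $x$.

These conditions imply those of [1]. The Hamiltonian is $H(x,p)=\max_v[pv-L(x,v)]$.

### 2.2 Weak KAM equation and the Aubry set

Solutions of (1) are understood in the viscosity sense. Let $\mathcal S_\delta$ be the set of Lipschitz functions $w$ with $H(x,-\nabla w)\le\bar H+\delta$ a.e.

The (projected) *Aubry set* $\mathcal A$ consists of the points through which there pass loops $\xi_k$ with durations tending to infinity and $\int(L(\xi_k,\dot\xi_k)+\bar H)\,dt\to0$. It is compact and nonempty. We use two standard facts [5, 7].

**(K1)** Solutions of (1) belong to $\mathcal S_0$, and $\mathcal S_\delta=\varnothing$ for $\delta<0$. If $w\in\mathcal S_\delta$, then every Lipschitz curve $\xi$ satisfies
$$w(\xi(a))-w(\xi(b))\le\int_a^b\big(L(\xi,\dot\xi)+\bar H+\delta\big)\,dt.$$

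**(K2)** For each $w\in\mathcal S_0$, exactly one solution $u$ of (1) coincides with $w$ on $\mathcal A$. Moreover, $u\ge w$ on $\mathbb T^d$.

By [6, Proposition 3.2], the Aubry set has no equilibria precisely when
$$\min_{x\in\mathbb T^d}L(x,0)+\bar H>0.\tag{NE}$$

### 2.3 Weak KAM equation on the lattice

Put $\Delta_i^\pm\phi(x)=(\phi(x\pm he_i)-\phi(x))/h$. The lattice equation of [1] is
$$\max_{v\in\mathbb R^d}\Big[-\sum_{i=1}^d\big(v_i^+\Delta_i^+\varphi_N(x)+v_i^-\Delta_i^-\varphi_N(x)\big)-L(x,v)\Big]=\overline{\mathcal H}_N,\qquad x\in\Lambda_N.\tag{3}$$
We take the following from [1, Sections 6 and 7].

**(K3)** Equation (3) has a solution, and the number $\overline{\mathcal H}_N$ is unique. Every solution satisfies $|\varphi_N(x)-\varphi_N(y)|\le C|x-y|$, and $|\overline{\mathcal H}_N-\bar H|\le CN^{-1/2}$. Here $C$ depends only on $d$, the growth rate in (L3), and bounds for $L$ and $L_x$ on bounded sets.

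We extend $\varphi_N$ to the torus by $\hat\varphi_N(x)=\varphi_N(h\lfloor Nx\rfloor)$, with the integer part taken coordinatewise. This differs from the Lipschitz extension used in [1] by $O(h)$. Define
$$\operatorname{err}(\phi,L)=\inf_u\sup_{x\in\mathcal A}|\phi(x)-u(x)|,\qquad\mathcal E_N=\sup_{\varphi_N}\operatorname{err}(\hat\varphi_N,L),$$
where $u$ and $\varphi_N$ range over the solutions of (1) and (3).

## 3 Near-critical values in the plane

This section concerns continuous functions $\psi$ on a closed set $Z$ such that
$$|\psi(x)-\psi(y)|\le|x-y|^2+\gamma^2,\qquad x,y\in Z.\tag{4}$$

**Proposition 3.1.** *Let $Z\subset[0,1]^2$ be compact, let $M$ be a positive multiple of $4$, and let $\gamma=2^{-M}$. If $\psi$ satisfies (4), then*
$$M^2\,\big|\psi(Z)^{(\gamma^2)}\big|\le C\Big(\big|Z^{(\gamma^{1/4})}\big|-\big|Z^{(\gamma)}\big|+\gamma^{1/2}\Big).$$

The difference of areas on the right will telescope and produce (2). We first extend $\psi$. The same extension is used for the lower bounds.

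**Lemma 3.2.** *Let $Z\subset\mathbb R^d$ be closed and nonempty, let $\gamma\ge0$, and let $\psi$ be bounded, continuous and satisfy (4). Then*
$$W(x)=\min_{y\in Z}\big[\psi(y)+2|x-y|^2\big]$$
*is locally Lipschitz, $\psi-\gamma^2\le W\le\psi$ on $Z$, and $|\nabla W|\le12\operatorname{dist}(\cdot,Z)+4\gamma$ a.e.*

*Proof.* The function $W$ is finite and semiconcave, hence locally Lipschitz. The bounds on $Z$ follow from (4).

Fix $x$ and a minimizer $y$, and put $s=|x-y|$ and $\rho=\operatorname{dist}(x,Z)$. Comparing $y$ with a point of $Z$ nearest to $x$, we get $2s^2\le2\rho^2+(s+\rho)^2+\gamma^2$. This means $(s-\rho)^2\le4\rho^2+\gamma^2$, so $s\le3\rho+\gamma$. If $W$ is differentiable at $x$, then $|\nabla W(x)|=4s$. ∎

*Proof of Proposition 3.1.* We may assume $Z\neq\varnothing$. Put $f=\max\{\operatorname{dist}(\cdot,Z),\gamma\}$ and $\Psi=W/16$, with $W$ from Lemma 3.2. Then $|\nabla\Psi|\le f$ a.e. The set $E=\Psi(Z)^{(\gamma^2)}$ contains $\frac1{16}\psi(Z)^{(\gamma^2)}$, so it suffices to estimate $|E|$.

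For $0\le k<M$ and $t\in\mathbb R$, let $r_k=2^{-k}$ and
$$\mu_k(t)=\frac{|E\cap[t-r_k^2,t+r_k^2]|}{2r_k^2},\qquad Y_k(t)=\frac{|\{f\le r_k,\ |\Psi-t|\le2r_k^2\}|}{r_k^2},\qquad\chi_k=\frac f{r_k}\mathbb 1_{\{f<2r_k\}}.$$
Summing a geometric series gives
$$\sum_{k>j}\chi_k\le4\cdot\mathbb 1_{\{f<r_j\}}.\tag{5}$$

*Step 1.* The function
$$\zeta=\min\big\{1,\ (2-f/r_k)^+,\ (3-|\Psi-t|/r_k^2)^+\big\}$$
is Lipschitz, has compact support, and equals $1$ on the set that defines $Y_k(t)$. Its gradient vanishes a.e. outside $\{0<\zeta<1\}$. On that set, $f<2r_k$ and $|\Psi-t|<3r_k^2$.

Where the second entry gives the minimum, $f>r_k$ and $|\nabla\zeta|\le1/r_k\le f/r_k^2$. Where the third does, $|\nabla\zeta|\le f/r_k^2$ as well. The Sobolev inequality $\|\zeta\|_{L^2}\le\|\nabla\zeta\|_{L^1}$ therefore yields
$$Y_k(t)^{1/2}\le r_k^{-2}\int_{\{|\Psi-t|<3r_k^2\}}\chi_k\,dx.\tag{6}$$

*Step 2.* We prove by downward induction on $k$ that
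$$Y_k(t)\ge48^{-2}(M-k)^2\mu_k(t)\qquad\text{for all }t.\tag{7}$$
Let $k=M-1$ and $\mu_k(t)>0$. There is $x\in Z$ with $|\Psi(x)-t|\le\frac54r_k^2$. On the disk of radius $r_k/2$ about $x$ we have $f\le r_k/2$ and $|\Psi-\Psi(x)|\le r_k^2/4$. Hence $Y_k(t)\ge\pi/4$, and (7) holds.

Now let $j\le M-2$ and assume (7) for all $k>j$. Since $\mu_k\le1$, inequalities (6) and (7) give, for these $k$,
$$(M-k)\mu_k(s)\le48\,r_k^{-2}\int_{\{|\Psi-s|<3r_k^2\}}\chi_k\,dx.\tag{8}$$
Integrate (8) over $|s-t|\le r_j^2+r_k^2$. By Fubini's theorem and the inequality $4r_k^2\le r_j^2$,
$$2r_j^2(M-k)\mu_j(t)\le6\cdot48\int_{\{|\Psi-t|\le2r_j^2\}}\chi_k\,dx.$$
Sum over $j<k<M$, using (5) and $\sum_k(M-k)\ge(M-j)^2/4$. We obtain $\frac12(M-j)^2\mu_j(t)\le24\cdot48\,Y_j(t)$, which is (7) for $j$.

*Step 3.* Inequality (8) now holds for every $k$. Integrating it over $\mathbb R$ gives $(M-k)|E|\le C\int\chi_k\,dx$. Sum this over $M/4<k\le M/2$. The left side is at least $M^2|E|/8$. The sum of these $\chi_k$ vanishes outside $Z^{(\gamma^{1/4})}$, is at most $4$ everywhere, and is at most $2\gamma^{1/2}$ on $Z^{(\gamma)}$. The proposition follows. ∎

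## 4 Upper estimates of the error

**Theorem 4.1.** *In each of the cases below there is a nonincreasing sequence $\{\varepsilon_N\}_{N\ge2}$ with the following property. For every solution $\varphi_N$ of (3), some solution $u$ of (1) satisfies*
$$|\hat\varphi_N-u|\le\varepsilon_N\ \text{ on }\mathcal A,\qquad\hat\varphi_N\le u+\varepsilon_N\ \text{ on }\mathbb T^d.$$

1. *If $d=2$, or if $d=3$ and (NE) holds, then $\sum_N\varepsilon_NN^{-1}\ln N\le C$. In particular, $\varepsilon_N\le C(\ln N)^{-2}$ and $\varepsilon_N=o((\ln N)^{-2})$.*
2. *If $d=1$, or if $d=2$ and (NE) holds, then $\varepsilon_N\le CN^{-1/8}$.*

*The constant $C$ depends only on the growth rate in (L3), on the $C^2$ norms of $L$ on bounded sets and, where (NE) is assumed, on its left-hand side.*

Throughout this section we add a constant to $L$ so that $\bar H=0$. The lattice enters only through the next lemma.

**Lemma 4.2.** *For each solution of (3) there is $w\in\mathcal S_{CN^{-1/2}}$ with $\|w-\hat\varphi_N\|\le CN^{-1/2}$.*

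*Proof.* Let $w$ be a standard mollification of $\hat\varphi_N$ at the scale $\sigma=h^{1/2}$. By (K3),
$$\|w-\hat\varphi_N\|\le C\sigma,\qquad\|\nabla w\|\le C,\qquad\|\nabla^2w\|\le C/\sigma.$$
So the maximum defining $H(x,-\nabla w(x))$ is attained in a ball independent of $N$.

Fix $v$ in this ball. The sum in (3) is linear in $\varphi_N$, so averaging gives
$$-\sum_i\big(v_i^+\Delta_i^+w(x)+v_i^-\Delta_i^-w(x)\big)-L(x,v)\le\overline{\mathcal H}_N+C\sigma.$$
The sum differs from $\nabla w(x)v$ by at most $Ch/\sigma=C\sigma$, and $\overline{\mathcal H}_N\le C\sigma$ by (K3). ∎

It remains to estimate the nondecreasing function
$$\omega(\delta)=\sup_{w\in\mathcal S_\delta}\operatorname{dist}(w,\mathcal S_0),$$
where the distance is uniform. We treat a whole sequence of levels $\delta$ at once.

Choose $K$ such that $H(x,p)\le1$ implies $|p|\le K$. Choose $R\ge1$ such that, for $|p|\le K+1$, the maximum defining $H(x,p)$ is attained in $\{|v|\le R\}$. Put $C_*=6+2K\sqrt d$.

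Let $\gamma_0=0$, $0<\gamma_1\le1/16$, and $\gamma_{i+1}=\gamma_i^4$ for $i\ge1$. Take arbitrary functions $w_i\in\mathcal S_{\gamma_i^4}$, $i\ge0$. Each difference $\psi_i=w_i-w_0$ has oscillation at most $K\sqrt d$. For a Lipschitz curve $\xi$ and $I=[a,b]$, put
$$D_i(\xi,I)=\int_I\big(L(\xi,\dot\xi)+\gamma_i^4\big)\,dt-w_i(\xi(a))+w_i(\xi(b)).$$
These quantities are additive in $I$, and they are nonnegative by (K1). Moreover,
$$\psi_i(\xi(a))-\psi_i(\xi(b))=D_0(\xi,I)-D_i(\xi,I)+\gamma_i^4|I|.\tag{9}$$

For $j\ge1$, let $\mathcal C_j$ be the set of $R$-Lipschitz curves $\xi:[0,1]\to\mathbb T^d$ such that
$$D_0(\xi,[0,1])\le\gamma_j^2,\qquad D_i(\xi,[0,1])\le C_*\gamma_i^2\quad(1\le i\le j).$$
Note that $\mathcal C_{j+1}\subset\mathcal C_j$.

**Lemma 4.3.** *Assume (NE). There are $\bar\gamma>0$ and a finite union $\Sigma$ of coordinate tori of dimension $d-1$ such that $\xi([\frac14,\frac34])$ meets $\Sigma$ whenever $\xi\in\mathcal C_j$ and $\gamma_j\le\bar\gamma$.*

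*Proof.* Let $2a=\min_xL(x,0)>0$. Let $\Sigma$ be the union of the tori $\{x_i=l/m\}$, where the integer $m$ is chosen below.

Suppose that $\xi([\frac14,\frac34])$ misses $\Sigma$. Then it lies in a cube of side $1/m$. With $y=\xi(\frac12)$, convexity gives, on $[\frac14,\frac34]$,
$$L(\xi,\dot\xi)\ge L(y,0)+L_v(y,0)\dot\xi-C/m.$$
Integrating and using that $w_0$ is $K$-Lipschitz, we find $\gamma_j^2\ge D_0(\xi,[\frac14,\frac34])\ge a-C/m$. This is impossible if $C/m<a/2$ and $\bar\gamma^2=a/2$. ∎

Where (NE) is not assumed, put $\Sigma=\mathbb T^d$ and $\bar\gamma=1$. Thus $\Sigma$ has dimension two in statement 1 of the theorem and dimension one in statement 2. Let $Z_j$ be the closure of
$$\Sigma\cap\{\xi(t):\ \xi\in\mathcal C_j,\ t\in[\tfrac14,\tfrac34]\}.$$
These compact sets decrease with $j$.

**Lemma 4.4.** *If $x\in Z_j$ and $y\in\mathbb T^d$, then $|\psi_j(x)-\psi_j(y)|\le C(|x-y|^2+\gamma_j^2)$.*

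*Proof.* By continuity we may assume that $x=\xi(t)$ with $\xi\in\mathcal C_j$ and $t\in[\frac14,\frac34]$. For $|z|\le\sqrt d$, put $\xi^z(s)=\xi(s)+\min\{4s,1,4-4s\}z$. These curves have the same endpoints as $\xi$. By (L1),
$$D_i(\xi^z,[0,1])+D_i(\xi^{-z},[0,1])\le2D_i(\xi,[0,1])+C|z|^2.$$
Both terms on the left are nonnegative. Hence $D_i(\xi^z,[0,t])\le C(\gamma_j^2+|z|^2)$ for $i=0$ and $i=j$. Now (9) gives
$$|\psi_j(\xi(0))-\psi_j(x+z)|\le C(\gamma_j^2+|z|^2).$$
Apply this with $z=0$ and with a shortest vector $z$ from $x$ to $y$. ∎

**Lemma 4.5.** *Let $\gamma_j\le\bar\gamma$ and $E_j=\psi_j(Z_j)^{(3\gamma_j^2)}$. Then $\operatorname{dist}(w_j,\mathcal S_0)\le|E_j|+C\gamma_j$.*

*Proof.* Write $\gamma=\gamma_j$ and $T=\lceil1/\gamma\rceil\le2/\gamma$. Let $\xi$ be an $R$-Lipschitz curve on $[0,S]$. Split $[0,S]$ into intervals of length $T$ and one shorter remainder. Call the left side of (9), with $i=j$, the *drop* on $I$. On each interval of the splitting, the drop is at most $D_0(\xi,I)+2\gamma^3$. If $D_0(\xi,I)>\gamma^2$, it is therefore at most $(1+2\gamma)D_0(\xi,I)$.

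Consider an interval $I$ of length $T$ with $D_0(\xi,I)\le\gamma^2$ and a nonnegative drop. We claim that $\psi_j(\xi(I))\subset E_j$.

By (9), $D_j(\xi,I)\le3\gamma^2$. Applying (9) to subintervals, we see that $\psi_j\circ\xi$ has oscillation at most $3\gamma^2$ on $I$. For $1\le i<j$, identity (9) gives $D_i(\xi,I)\le1+K\sqrt d+\gamma_i^4T$. Since $\sum_{1\le i<j}\gamma_i^{-2}\le2T$ and $\sum_i\gamma_i^2\le1$, it follows that
$$\sum_{i=1}^j\gamma_i^{-2}D_i(\xi,I)\le C_*T.$$
On one of the $T$ unit subintervals of $I$, the corresponding sum is at most $C_*$. After a shift of time, that part of $\xi$ belongs to $\mathcal C_j$. By the choice of $\Sigma$, it passes through $Z_j$. This proves the claim.

If the total drop is positive, the segment $[\psi_j(\xi(S)),\psi_j(\xi(0))]$ is covered by the segments $[\psi_j(\xi(b)),\psi_j(\xi(a))]$ of the intervals $[a,b]$ with nonnegative drop. Thus, in any case,
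$$\psi_j(\xi(0))-\psi_j(\xi(S))\le(1+2\gamma)D_0(\xi,[0,S])+2\gamma^3+|E_j|.$$
The left side is also at most $K\sqrt d$. Hence it is at most $D_0(\xi,[0,S])+e$, where $e=|E_j|+2\gamma K\sqrt d+2\gamma^3$. Equivalently,
$$w_j(\xi(0))\le\int_0^SL(\xi,\dot\xi)\,dt+w_j(\xi(S))+e.\tag{10}$$

Let $\tilde w(x)$ be the infimum of $\int_0^SL(\xi,\dot\xi)\,dt+w_j(\xi(S))$ over all $S\ge0$ and all $R$-Lipschitz curves starting at $x$. By (10), $w_j-e\le\tilde w\le w_j$. It remains to check that $\tilde w\in\mathcal S_0$.

Concatenation with straight segments shows that $\tilde w$ is Lipschitz and that $H_R(x,-\nabla\tilde w)\le0$ a.e., where $H_R(x,p)=\max_{|v|\le R}[pv-L(x,v)]$. For a.e. $x$, the convex set $\{p:H_R(x,p)\le0\}$ contains the point $-\nabla w_0(x)$, whose norm is at most $K$. It contains no point of norm $K+1$, because $H_R=H>1$ at such points. So it lies in the ball where $H_R=H$. Therefore $\tilde w\in\mathcal S_0$. ∎

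*Proof of Theorem 4.1.* By Lemma 4.2, $\hat\varphi_N$ lies within
$$\varepsilon_N=\omega(CN^{-1/2})+2CN^{-1/2}$$
of some function in $\mathcal S_0$. Fact (K2) then provides $u$. We now estimate $\omega$.

*Statement 2.* The set $\Sigma$ is covered by $C/\gamma_1$ arcs of length $\gamma_1$. By Lemma 4.4, each arc contributes at most $C\gamma_1^2$ to $|E_1|$. Since $w_1$ and the small number $\gamma_1$ are arbitrary, Lemma 4.5 gives $\omega(\delta)\le C\delta^{1/4}$ for small $\delta$. The statement follows.

*Statement 1.* Take $\gamma_j=2^{-4^j}$ for $j\ge1$. Parametrize each two-dimensional torus of $\Sigma$ by $[0,1]^2$, and take the preimage of $Z_j$ in this square. Let $A_j$ be the sum, over the tori, of the areas of the $\gamma_j$-neighborhoods of these preimages.

By Lemma 4.4, Proposition 3.1 applies to $\psi_j/C$ with $M=4^j$, for some $C\ge3$. For $j\ge2$ we have $\gamma_j^{1/4}=\gamma_{j-1}$ and $Z_j\subset Z_{j-1}$. Hence
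$$16^j|E_j|\le C\big(A_{j-1}-A_j+\gamma_j^{1/2}\big).$$
Summing and using Lemma 4.5, we get $\sum_j16^j\operatorname{dist}(w_j,\mathcal S_0)\le C$. The finitely many initial terms are bounded by means of $\omega(1)\le C$. The functions $w_j$ were arbitrary, so
$$\sum_{j\ge1}16^j\,\omega(\gamma_j^4)\le C.$$

The numbers $N$ with $\gamma_{j+1}^4<CN^{-1/2}\le\gamma_j^4$ satisfy $\ln N\le C4^j$. The sum of $N^{-1}\ln N$ over them is thus at most $C16^j$. This proves the bound on the series.

Finally, monotonicity gives $\varepsilon_N(\ln N)^2\le C\sum_{\sqrt N\le n\le N}\varepsilon_nn^{-1}\ln n$. This yields the last two assertions of statement 1. ∎

## 5 A polygonal line of Peano–Whitney type

### 5.1 Construction

Let $d\ge2$, $\theta\in[\frac15,\frac13)$ and $n\ge1$. Put
$$g=\frac{1-3\theta}2,\qquad b_m=g\theta^{m-1}\le\theta^m,\qquad\beta=g^2\min\{1,(3^d\theta^2)^n\}.$$
We shall use the following values:
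$$\begin{aligned}d=2:&\quad\theta=\tfrac13(1-\tfrac1n),\ n\ge3,&&\text{so that }g=\tfrac1{2n},\ \beta\ge\tfrac1{64n^2};\\ d\ge3:&\quad\theta=\tfrac15,&&\text{so that }g=\tfrac15,\ \beta=\tfrac1{25}.\end{aligned}\tag{11}$$

Let $\mathcal K_0=[0,1]$. To obtain $\mathcal K_m$, replace each interval of $\mathcal K_{m-1}$ by three subintervals of length $\theta^m$ separated by two gaps of length $b_m$.

The set $\mathcal K_m^d$ consists of $3^{dm}$ cubes. We number them $P^m_1,P^m_2,\dots$ in Peano's order. In each cube we mark two opposite vertices, its *entrance* and its *exit*. Explicitly:

- For $m=1$, the cubes are indexed by $a\in\{0,1,2\}^d$ and listed in the back-and-forth (boustrophedon) order from $(0,\dots,0)$ to $(2,\dots,2)$. The $i$-th coordinate increases from the entrance to the exit if and only if $\sum_{l\ne i}a_l$ is even.
- To pass from $m$ to $m+1$, place in each cube a scaled copy of this pattern, reflected so that it starts at the entrance and ends at the exit.

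The first entrance is $0$ and the last exit is $\mathbf 1=(1,\dots,1)$. The exit of $P^m_l$ is joined to the entrance of $P^m_{l+1}$ by a segment $B^m_l$. This segment is parallel to a coordinate axis and crosses exactly one gap of $\mathcal K_m$. We call it a *bridge*. We add two more bridges, $B^m_0=[-e_1,0]$ and $B^m_{3^{dm}}=[\mathbf 1,q]$, where $q=\mathbf 1+e_1$. The sequence
$$B^m_0,\ P^m_1,\ B^m_1,\ \dots,\ P^m_{3^{dm}},\ B^m_{3^{dm}}$$
is the *$m$-th chain*. The unions of these chains decrease with $m$.

Let $\Gamma$ be the polygonal line from $-e_1$ to $q$ obtained from the $n$-th chain by replacing each cube with its diagonal from the entrance to the exit.

**Lemma 5.1.** *Two members of the $m$-th chain that are neither equal nor consecutive are at a distance of at least $b_m$.*

*Proof.* Regard $(-1,0)$ and $(1,2)$ as gaps. In each coordinate, the intervals and the gaps alternate, and all of them have length at least $b_m$. Comparing coordinates gives three facts:

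- distinct cubes are at least $b_m$ apart;
- a bridge closer than $b_m$ to a cube has an endpoint in that cube;
- two bridges closer than $b_m$ to each other have endpoints in a common cube.

The only bridges with an endpoint in $P^m_l$ are $B^m_{l-1}$ and $B^m_l$. They leave this cube outwards from opposite vertices. So they are at least $\theta^m\ge b_m$ apart. ∎

### 5.2 A test function and a potential

Call a unit vector *oblique* if its distance from every coordinate axis exceeds $1/2$. Let $O_0,O_1\subset\mathbb R^d$ be closed sets such that
$$\operatorname{dist}\big(O_0,\ [0,1]^d\cup[\mathbf 1,q]\cup O_1\big)\ge\tfrac12,\qquad\operatorname{dist}\big(O_1,\ [0,1]^d\cup[-e_1,0]\big)\ge\tfrac12.$$
Put $\rho=\operatorname{dist}(\cdot,\Gamma\cup O_0\cup O_1)$ and $\rho_\eta=\rho\,\mathbb 1_{\{\rho\ge\eta/4\}}$.

**Lemma 5.2.** *If $3^{-n}\le\eta\le g/8$, there is a locally Lipschitz function $W$ on $\mathbb R^d$ such that:*

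1. *$W=0$ on $O_0$ and $W=\beta/4$ on $O_1$;*
2. *$|\nabla W|\le C(\rho+\eta)$ a.e.;*
3. *$|W(x)-W(y)|\le C\eta\,(\rho_\eta(x)+\rho_\eta(y))$ whenever $(y-x)/\eta$ is an oblique unit vector.*

*Proof.* Let $k$ be the largest index with $b_k\ge8\eta$, and write $b=b_k$ and $J=3^{dk}$. Since $b_1\ge8\eta>b_n$, we have $1\le k<n$ and $8\eta\le b<40\eta$.

From each bridge $B^k_l$, $0\le l<J$, remove the open subsegment of length $b$ adjacent to $P^k_{l+1}$. The $k$-th chain splits into closed pieces $F_0,\dots,F_J$, with $P^k_l\subset F_l$ for $l\geq1$. Add $O_0$ to $F_0$ and $O_1$ to $F_J$. We claim that
$$|x-y|\ge b,\qquad|x-y|^2\ge\beta\,\frac{l'-l}J\qquad\text{for }x\in F_l,\ y\in F_{l'},\ l<l'.\tag{12}$$

If $x\in O_0$ or $y\in O_1$, this holds because $|x-y|\ge1/2$. Otherwise the first inequality follows from Lemma 5.1 and the length of the removed subsegments.

For the second, let $m\le k$ be the least index with $b_m\le|x-y|$. If $m>1$, Lemma 5.1 places $x$ and $y$ in equal or consecutive members of the $(m-1)$-th chain. Hence $(l'-l)/J\le3^{-d(m-1)}$. This is also true for $m=1$. Finally,
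$$|x-y|^2\ge g^2\theta^{2(m-1)}\ge\beta\,3^{-d(m-1)},$$
and (12) is proved.

Let $\psi=\beta l/(4J)$ on $F_l^{(b/4)}$. Passing to these neighborhoods reduces the distances in (12) at most by half. So $\psi$ satisfies (4) with $\gamma=0$. Let $W$ be its extension from Lemma 3.2. Statement 1 is immediate. Statement 2 holds because every point of $\Gamma$ lies within $b$ of a piece.

If $\max\{\rho(x),\rho(y)\}\ge\eta/4$, statement 3 follows from statement 2. Otherwise choose $x',y'\in\Gamma\cup O_0\cup O_1$ with $|x-x'|<\eta/4$ and $|y-y'|<\eta/4$.

Suppose that both $x'$ and $y'$ lie on removed subsegments. Since $|x'-y'|<b$, they lie on the same bridge by Lemma 5.1. Then $y-x$ is within $\eta/2$ of a coordinate axis, which contradicts obliqueness. So one of $x',y'$ belongs to a piece $F_l$. Both $x$ and $y$ then lie within $2\eta\le b/4$ of $F_l$, and $W(x)=W(y)$. ∎

**Lemma 5.3.** *Let $Z\subset\mathbb T^d$ be closed and nonempty, and let $d_Z=\operatorname{dist}(\cdot,Z)$. Let $\vartheta:[0,\infty)\to[0,1]$ be continuous, nondecreasing, and zero only at $0$. There is $V\in C^2(\mathbb T^d)$ with zero set $Z$ such that $\|V\|_{C^2}\le C$ and $V\ge\vartheta(d_Z)\,d_Z^2$.*

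*Proof.* Let $r$ be the regularized distance to $Z$ [16, Chapter VI, Theorem 2]. It is smooth outside $Z$ and, after multiplication by a constant, satisfies
$$d_Z\le r\le Cd_Z,\qquad|\nabla r|\le C,\qquad|\nabla^2r|\le C/r.$$
Define $\Theta$ by $\Theta(0)=\Theta'(0)=0$ and $\Theta''(t)=8\vartheta(2t)$. Then $\Theta(t)\ge\vartheta(t)t^2$.

Put $V=\Theta(r)$. Outside $Z$ we have $|\nabla^iV|\le C\vartheta(2r)r^{2-i}$ for $i=0,1,2$. Hence $V$ is of class $C^2$, with derivatives vanishing on $Z$. ∎

## 6 Lower estimates for the Markov chain approximation

### 6.1 Error on the Aubry set

**Theorem 6.1.** *Let $\{\varepsilon_N\}$ be a positive nonincreasing sequence. Assume either that $d=2$ and (2) holds, or that $d\ge3$ and $\varepsilon_N\to0$. There is $V\in C^2(\mathbb T^d)$ such that the Lagrangian $L=\frac12|v|^2+V(x)$ has the following properties:*

1. *equation (1), and equation (3) for every $N$, have unique solutions up to additive constants;*
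2. *$\overline{\mathcal H}_N=\bar H=0$ for every $N$;*
3. *$\mathcal E_N\ge\varepsilon_N$ for all large $N$.*

*The Lagrangian $L+\frac12(v_{d+1}-1)^2$ on $\mathbb T^{d+1}$ has the same three properties and satisfies (NE).*

For $L=\frac12|v|^2+V$, equation (3) reads $\frac12|\nabla_N\varphi_N|^2=V+\overline{\mathcal H}_N$, where
$$|\nabla_N\phi|^2=\sum_{i=1}^d\max\{0,-\Delta_i^+\phi,-\Delta_i^-\phi\}^2.$$
We recall the elementary properties of this upwind equation.

**Lemma 6.2.** *Suppose that $V$ attains its minimum over $\Lambda_N$ only at $z$. Put $F=\sqrt{2(V-V(z))}$ on $\Lambda_N$. Then:*

1. *$\overline{\mathcal H}_N=-V(z)$.*
2. *If $|\nabla_N\phi_1|\le F\le|\nabla_N\phi_2|$ and $\phi_1(z)=\phi_2(z)=0$, then $\phi_1\le\phi_2$. In particular, $\varphi_N$ is unique up to a constant.*
3. *Each $x_0\in\Lambda_N$ starts a nearest-neighbor path $x_0,\dots,x_m=z$ with $\varphi_N(x_0)-\varphi_N(z)\ge hd^{-1/2}\sum_iF(x_i)$.*

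*Proof.* The quantity $|\nabla_N\varphi_N|^2$ is nonnegative and vanishes at a minimum point of $\varphi_N$. This gives statement 1.

Let $0<t<1$. At a maximum point of $t\phi_1-\phi_2$ we have $F\le|\nabla_N\phi_2|\le t|\nabla_N\phi_1|\le tF$. So this point is $z$. Letting $t\to1$ gives statement 2.

Each $x\ne z$ has a neighbor $y$ with $\varphi_N(x)-\varphi_N(y)\ge hd^{-1/2}F(x)>0$. Following such neighbors gives statement 3. ∎

*Proof of Theorem 6.1.* We place infinitely many lines $\Gamma$ in disjoint cubes. Each line serves a range of values of $N$.

*Step 1: parameters.* We choose integers $n_j$, numbers $r_j$ that are powers of $1/2$, and an index $j=j(N)$ for each large $N$. With $g_j,\beta_j$ given by (11) for $n=n_j$, we require
$$\sum_jr_j^d\le1,\qquad N\le3^{n_j},\qquad Nr_jg_j\to\infty,\qquad a_N:=\Big(\frac{\varepsilon_N}{r_j^2\beta_j}\Big)^{1/2}\to0.\tag{13}$$

For $d=2$, take $n_j=2^j$ and $N_j=3^{n_{j-1}}$. Define $j(N)$ by $N_j<N\le N_{j+1}$. The sum of $N^{-1}\ln N$ over $N_{j-1}<N\le N_j$ is at least $c4^j$. So (2) and monotonicity give $\sum_j4^j\varepsilon_{N_j}<\infty$. We can therefore choose $r_j\ge2^{-j}$ with $\sum_jr_j^2<\infty$ and $r_j^2/(4^j\varepsilon_{N_j})\to\infty$. After discarding finitely many $j$, we have (13).

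For $d\ge3$, take $r_j=2^{-j}$ and increasing integers $N_j\ge4^j$ with $\varepsilon_{N_j}\le8^{-j}$. Put $n_j=N_{j+1}$ and define $j(N)$ as before. Again (13) holds.

*Step 2: the zero set.* Add further powers of $1/2$ to the list $\{r_j\}$ so that the $d$-th powers sum to $1$. Closed dyadic cubes with these sides can be arranged to tile $[0,1]^d\setminus\{0\}$ and to accumulate only at $0$.

To see this, match the dyadic subcubes of $[0,1]^d$ with the $2^d$-adic subintervals of $[0,1]$, preserving measure and inclusion. Let cubes containing $0$ correspond to intervals containing $0$. Now lay intervals of the required lengths from right to left, in nonincreasing order. Each of them is $2^d$-adic.

Let $Q_j$ be the tile assigned to $r_j$. Place in it the image of the line $\Gamma$ with $n=n_j$ under the homothety that maps $[-1,3]^d$ onto $Q_j$. Let $Z_0$ consist of these lines, the boundaries of all the tiles, and the origin. It is a compact null set. Each line starts on the boundary of its tile. Hence any two points of $Z_0\setminus\{0\}$ are joined by a polygonal line in $Z_0$.

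There is an orthogonal matrix with oblique columns. For example, take a block diagonal matrix built from planar rotations by $\pi/4$ and, if $d$ is odd, one $3\times3$ block $I-\frac23\mathbf 1\mathbf 1^T$. Consider the linear similarities $A$ with ratio in $(\frac1{8\sqrt d},\frac1{4\sqrt d})$ for which all the directions $A^{-1}e_i$ are oblique. They form a nonempty open set.

For a fixed $y\ne0$, the condition $A^{-1}y\in Z_0$ defines a null set of similarities. So we can choose $A$ such that $AZ_0$ has no rational point except $0$. We regard $Z=AZ_0$ as a subset of $\mathbb T^d$.

*Step 3: the potential.* Since $a_N\to0$, we can apply Lemma 5.3 with a function $\vartheta$ such that $\vartheta(1/(4N))\ge a_N^2$ for large $N$. The resulting potential satisfies
$$\sqrt V\ge a_Nd_Z\qquad\text{wherever }d_Z\ge h/4.\tag{14}$$

Clearly $\bar H=0$ and $\mathcal A=Z$. Every $w\in\mathcal S_0$ satisfies $|\nabla w|\le\sqrt{2V}$. So it is constant along polygonal lines in $Z$, and by continuity on all of $Z$. By (K2), the solution of (1) is unique up to a constant.

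The only zero of $V$ in $\Lambda_N$ is $0$. Lemma 6.2 now completes the proof of properties 1 and 2.

*Step 4: the error.* Let $N$ be large and $j=j(N)$. Use the coordinates in which $AQ_j$ is $[-1,3]^d$. Their unit of length $\sigma$ satisfies $cr_j\le\sigma\le1$. In these coordinates, lattice edges are oblique and have length $\eta=h/\sigma$. By (13), $3^{-n_j}\le\eta\le g_j/(8\sqrt d)$.

Apply Lemma 5.2 with $O_0=\mathbb R^d\setminus(-1,3)^d$, and with $O_1$ the closed ball of radius $1/2$ about $q$. The functions $W$ and $\rho$ vanish outside the tile, so they are defined on the torus. We have $\sigma\rho\le d_Z$. Hence (14) gives $\rho_\eta\le\sqrt V/(\sigma a_N)$.

Let $q_j\in Z$ be the point corresponding to $q$. The lattice point $x_0=h\lfloor Nq_j\rfloor$ lies in $O_1$, and the origin of the torus lies in $O_0$. Along the path from Lemma 6.2,
$$\frac{\beta_j}4\le\sum_i|W(x_i)-W(x_{i+1})|\le\frac{Ch}{\sigma^2a_N}\sum_i\sqrt{V(x_i)}\le\frac C{\sigma^2a_N}\big(\hat\varphi_N(q_j)-\hat\varphi_N(0)\big).$$
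Every solution of (1) takes equal values at the points $q_j$ and $0$ of $\mathcal A$. Therefore, for large $N$,
$$\mathcal E_N\ge c\,a_Nr_j^2\beta_j=c\,\varepsilon_N/a_N\ge\varepsilon_N.$$

*Step 5: removing the equilibria.* Consider $L+\frac12(v_{d+1}-1)^2$, and write points as $(x,s)\in\mathbb T^d\times\mathbb T^1$. This Lagrangian is nonnegative and vanishes along the loops $t\mapsto(x,t)$, $x\in Z$. Thus $\bar H=0$, $\mathcal A=Z\times\mathbb T^1$, and (NE) holds.

Two points of $(Z\setminus\{0\})\times\mathbb T^1$ can be joined in time $T$ with action $O(1/T)$: move slowly along a polygonal line in $Z$, with $|\dot s-1|\le1/T$. By (K1), functions in $\mathcal S_0$ are constant on $\mathcal A$. By (K2), the solution of (1) is unique up to a constant.

The function $\varphi_N(x)$ solves the new lattice equation with the constant $0$. We show that every solution $\phi$ is independent of $s$. The equation is $\frac12|\nabla_N\phi|^2+G=V$, where $\nabla_N$ acts on $x$ and
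$$G=\max_{a\in\mathbb R}\big[-a^+\Delta^+_{d+1}\phi-a^-\Delta^-_{d+1}\phi-\tfrac12(a-1)^2\big]\ge-\Delta^+_{d+1}\phi.$$
At $x=0$ we get $\Delta^+_{d+1}\phi\ge0$. So $\phi(0,\cdot)$ is constant, say zero.

Next, $G\ge0$ at a maximum point of $\phi(x,\cdot)$, and $G\le0$ at a minimum point. It follows that $\phi_1=\max_s\phi$ and $\phi_2=\min_s\phi$ satisfy $|\nabla_N\phi_1|\le\sqrt{2V}\le|\nabla_N\phi_2|$. Lemma 6.2 gives $\phi_1\le\phi_2$. Thus $\phi$ equals $\varphi_N$ up to a constant, and Step 4 applies. ∎

### 6.2 Error outside the Aubry set

The two-sided estimate of Theorem 4.1 cannot be extended to the whole torus, even for $d=1$.

**Proposition 6.3.** *Let $d\ge1$ and $\varepsilon_N\to0$. There is $V\in C^\infty(\mathbb T^d)$ such that, for $L=\frac12|v|^2+V$, the solution $u$ of (1) is unique up to a constant, and $\inf_{a\in\mathbb R}\|\hat\varphi_N-u-a\|\ge\varepsilon_N$ for infinitely many $N$.*

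*Proof.* Take an irrational point $z$, distinct primes $p_j$, and points $y_j\in\Lambda_{p_j}\setminus\{0\}$ converging to $z$. Let $V_0\ge0$ be smooth and vanish exactly at $z$ and at the points $y_j$. Let $w$ be the distance from $z$ in the metric $\sqrt{2V_0}\,|dx|$. Each $y_j$ is an isolated zero, so $w(y_j)>0$.

Choose a power $N_j$ of $p_j$ with $\varepsilon_{N_j}\le w(y_j)/2$. The only zero of $V_0$ in $\Lambda_{N_j}$ is $y_j$. Add to $V_0$ a nonnegative bump, positive at $y_j$, for each $j$. Take the bumps with disjoint supports avoiding $z$, and so small that the sum $V$ is smooth and $y_j$ remains its only minimizer over $\Lambda_{N_j}$.

Now $\mathcal A=\{z\}$ and $w\in\mathcal S_0$. By (K2), $u$ is unique up to a constant, and $u(y_j)-u(z)\ge w(y_j)$. On the other hand, Lemma 6.2 gives $\hat\varphi_{N_j}(y_j)\le\hat\varphi_{N_j}(z)$. ∎

## 7 Lower estimate for arbitrary lattice schemes

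Let $\mathcal L$ be the family of Lagrangians
$$L(x,v)=\tfrac12|v|^2+V(x)+\alpha v_1,\qquad\|V\|_{C^2}\le1,\quad|\alpha|\le1.$$
For $d=2$, Theorem 4.1 gives $\mathcal E_N\le C(\ln N)^{-2}$ uniformly on $\mathcal L$. The next theorem shows that no method based on the values of $L$ on $\Lambda_N\times\mathbb R^d$ improves this order.

**Theorem 7.1.** *Let $d\ge2$. For every large $N$ there are $L^1,L^2\in\mathcal L$ that coincide on $\Lambda_N\times\mathbb R^d$ and have the following properties. For each of them, the solution of (1) is unique up to a constant. Every function $\phi:\mathbb T^d\to\mathbb R$ satisfies*
$$\max_{i=1,2}\operatorname{err}(\phi,L^i)\ge\begin{cases}c(\ln N)^{-2},&d=2,\\ c,&d\ge3.\end{cases}$$

*Proof.* We form a loop from two copies of $\Gamma$. Then we block one copy or the other by a perturbation that vanishes on the lattice.

*Step 1: the potentials.* Take $n=\lceil\log_3N\rceil$ and the parameters (11). Identify $\mathbb T^d$ with $\mathbb R^d/6\mathbb Z^d$ by $y=6x+y_0$.

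Let $\Gamma_1=\Gamma$, and let $\Gamma_2$ be its mirror image in the hyperplane $\{y_1=2\}$. These lines have the common endpoints $p=-e_1$ and $q$. Apart from the endpoints, they lie in the slabs $U_1=\{-1<y_1<2\}$ and $U_2=\{2<y_1<5\}$, respectively. Choose $y_0$ so that the null set $Z=\Gamma_1\cup\Gamma_2$ misses $\Lambda_N$.

Let $V$ be given by Lemma 5.3 with $\vartheta(t)=\min\{t/h,1\}$. Let $\zeta_i\ge0$ be a fixed smooth function of $y_1$ that is positive exactly on $U_i$. Put
$$V^i(x)=c_1\Big(V(x)+h^2\zeta_i\sum_{l=1}^d\sin^2(\pi Nx_l)\Big),$$
where $c_1=c_1(d)>0$ ensures $\|V^i\|_{C^2}\le1$. Then $V^1=V^2$ on $\Lambda_N$. The zero set of $V^1$ is $\Gamma_2$, and that of $V^2$ is $\Gamma_1$.

*Step 2: subsolutions.* Take $W$ from Lemma 5.2 with $\eta=6h$, $O_0=\{y_1\le-\frac12\}$ and $O_1=\{y_1\ge\frac32\}$. We compose it with two maps.

- The map $\Pi_1:\mathbb R^d/6\mathbb Z^d\to[-1,2]^d$ acts on each coordinate as the identity on $[-1,2]$ and as $t\mapsto4-t$ on $[2,5]$. It is $1$-Lipschitz and sends $Z$ onto $\Gamma$.
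- The map $\Pi_2:\mathbb T^d\to\mathbb T^d$ acts on each coordinate $x_l$ by collapsing every interval $[mh-\frac h4,mh+\frac h4]$ to $mh$, and affinely in between. It is $2$-Lipschitz and moves points by at most $Ch$.

The function $G=W\circ\Pi_1\circ\Pi_2$ satisfies $|\nabla G|\le C(d_Z+h)$. For large $N$, it equals $0$ where $|y_1+1|\le\frac14$ and equals $\beta/4$ where $|y_1-2|\le\frac14$. It is also constant on the cube of side $h/2$ about each lattice point. Elsewhere in $U_i$ we have $\zeta_i\ge c$ and $\sum_l\sin^2(\pi Nx_l)\ge\frac12$, so $V^i\ge c(d_Z^2+h^2)$. Consequently, for some $c_2=c_2(d)\in(0,1]$,
$$c_2^2|\nabla G|^2\le V^i\qquad\text{a.e. in }U_i.$$

Put $\alpha=c_2\beta/4$ and $L^i=\frac12|v|^2+V^i+\alpha v_1$. The function $c_2G$ increases by $\alpha$ across $U_1$, and $-c_2G$ increases by $\alpha$ across $U_2$. So there is a Lipschitz function $\Phi_i$ on the covering space $\mathbb R^d$ with gradient $(-1)^{i-1}c_2\nabla G$ over $U_i$ and zero elsewhere. The function $w_i=\Phi_i-\alpha x_1$ is periodic. For the Hamiltonian $H^i$ of $L^i$,
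$$H^i(x,-\nabla w_i)=\tfrac12|\nabla\Phi_i|^2-V^i\le0.$$
Also, $L^i(x,0)=0$ at the zeros of $V^i$. By (K1), $\bar H=0$.

*Step 3: the solutions.* We have $|\nabla\Phi_i|\le\sqrt{V^i}$, and $\Phi_i-\alpha x_1$ is periodic. Hence every loop $\xi$ satisfies
$$\int L^i(\xi,\dot\xi)\,dt\ge\int\Big(\tfrac12|\dot\xi|^2+V^i(\xi)-\sqrt{V^i(\xi)}\,|\dot\xi|\Big)dt\ge c\int\big(|\dot\xi|^2+V^i(\xi)\big)\,dt.$$
So the Aubry set of $L^i$ is the zero set of $V^i$. In particular, it contains $p$ and $q$.

A solution $u^i$ satisfies $|\nabla(u^i+\alpha x_1)|\le\sqrt{2V^i}$. Thus $u^i+\alpha x_1$ is constant along a lift of this zero set. By (K2), $u^i$ is unique up to a constant.

The coordinate $x_1$ increases by $1/2$ along $\Gamma_1$ from $p$ to $q$, and by $1/2$ along $\Gamma_2$ from $q$ to $p$. Therefore
$$u^1(q)-u^1(p)=\alpha/2,\qquad u^2(q)-u^2(p)=-\alpha/2.$$
The number $\phi(q)-\phi(p)$ differs from one of these by at least $\alpha/2$. For that $i$, $\operatorname{err}(\phi,L^i)\ge\alpha/4=c_2\beta/16$. The theorem follows from (11). ∎
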